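# Adaptive Output-Feedback Tracking of Large Trajectories for Nonlinear Volterra Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive tracking for a transport PDE whose nonlinearity is an unknown infinite Volterra series. Only a factorial bound on the kernels is known, and only the outlet value is measured. Fix a state bound below the radius of convergence, and a compact set containing the unit-length pieces of the references. We construct one controller that makes every plant in the class track every such reference it could follow from rest, within the state bound, if its kernels were known. The loop starts from a small state and first runs a finite phase of arbitrarily small probing. Neither the reference nor the parameter error need be small, the series is not truncated, and no kernel PDE is solved. The tracking error tends to zero and has arbitrarily small total energy, also under measurement noise of sufficiently small energy. Compactness cannot be dropped from this statement. If all scaled-down copies of the reference are feasible, finite preview and a temporary reduction of amplitude can replace the probing. Both designs extend to a one-dimensional wave equation with an unknown analytic nonlinearity. These are existence results, and their constants are not practical.

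## I. Introduction

Adaptive feedback linearization, as Sastry and Isidori [2] posed it for ODEs, is a tracking problem: an unknown nonlinear plant should follow the references it could follow if it were known. This paper treats that problem for the transport PDE with a Volterra-series nonlinearity. With known kernels, this plant is feedback linearizable near the origin [3], in analogy with the parabolic design of [5]. Truncated and neural versions of the feedback are given in [4]. Krstic [1] recently gave an adaptive design. It measures the full state, estimates finitely many kernels, and regulates the state to zero when the initial state and the initial parameter error are both small.

Three obstacles separate regulation from tracking. First, the perturbations caused by truncation and estimation vanish at the origin, but not along a large trajectory. Second, the plant can escape in finite time and the input needs a full transit time to reach the outlet, so one bad prediction may be irreversible. Third, the plant class is not compact. With any amount of noise, a finite output experiment does not even approximately determine the linear kernel (see Section X). One therefore cannot identify the plant first and then apply a known-model design.

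We write the plant as an exact scalar autoregression, $U(t)=y(t+1)+G(y|_{[t,t+1]})$. The unknown functional $G$ has a Volterra expansion with square-summable kernels about every feasible piece of output, with bounds uniform over the class. We estimate these expansions by least squares. The central estimate shows that the loop stays close to any feasible command whose next piece is almost determined, for all such functionals, by its past. This last condition does not involve the plant, so it can be enforced by design.

The contributions are as follows.

1. One output-feedback controller tracks all feasible references from a prescribed compact family, starting from a small state and after a small probing phase (Theorem 1).
2. With finite preview, no probing is needed if the scaled-down references are feasible too (Theorem 2).
3. Theorem 1, with its tolerance of noise, is false without compactness, even for linear plants (Theorem 3).
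4. The same controller applies to an unknown analytic semilinear wave equation (Theorem 4).

Adaptive output-feedback stabilization and tracking are known for linear hyperbolic PDEs [6], [7], and our autoregression is a nonlinear counterpart of the observer form in [6]. Large motions of a known semilinear wave equation are treated in [8]. For finite-dimensional plants, kernel adaptive control [9], safe learning [10], and learning reference governors [11] start from stable nominal error dynamics, a Lyapunov function, or a prestabilized loop. None of these is available here along the reference. We know of no earlier adaptive design that tracks large trajectories for this class.

Several tools are borrowed: solving a hyperbolic equation sideways [12], Hilbert spaces of Volterra series [13], [14], the telescoping of least-squares costs [15], and predictor feedback [16]. That small signals reveal a nonlinearity is a familiar principle in inverse problems [17]. Unlike [1], we make no claim of real-time implementability.

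*Notation.* The norms of $L^2(0,1)$ and $L^1(0,1)$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $u(t)=u(\cdot,t)$. The *window* of a scalar signal $y$ at time $t$ is $y^t(\xi)=y(t+\xi)$, $\xi\in[0,1]$. Hats denote computed quantities. Checks denote the nominal motion, which is used only in the analysis.

Sections II–IV present the plant, the controller, and the results. Sections V–VII prove the central estimate, and Sections VIII–XI deduce the theorems. Section XII gives examples.

## II. Plant and Standing Assumption

The plant is
$$u_t=u_x+F[u],\qquad u(1,t)=U(t),\qquad y(t)=u(0,t),\qquad u(0)=u_0, \tag{1}$$
$$F[u](x)=\sum_{n\ge1}\int_{T_n(x)}f_n(x,\xi)\prod_{i=1}^n u(\xi_i)\,d\xi, \tag{2}$$
where $x\in[0,1]$ and $T_n(x)=\{0\le\xi_n\le\dots\le\xi_1\le x\}$. The controller measures $m=y+d$, where $d$ is noise.

**Assumption 1** (as in [1]). The kernels are real Borel functions, and for known $D_f,\rho_f>0$,
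$$|f_n|\le n!\,D_f\,\rho_f^{1-n},\qquad n\ge1. \tag{3}$$

Fix any $R\in(0,\rho_f)$ and set
$$R'=\frac{R+\rho_f}{2},\quad \Lambda=\frac{D_f}{(1-R'/\rho_f)^2},\quad \Gamma=\Lambda \mathrm e^{\Lambda},\quad \delta=\frac{(R'-R)\mathrm e^{-\Lambda}}{25}. \tag{4}$$
Symmetrizing $f_n$ and telescoping the product gives
$$|F[u](x)-F[u'](x)|\le\Lambda\|u-u'\|_{L^1(0,x)} \tag{5}$$
for all complex $u,u'$ whose $L^1(0,x)$ norms are at most $R'$.

Let $u_0\in L^2$ and $U\in L^2_{\rm loc}$. Put $\chi(\eta)=u_0(\eta)$ for $\eta<1$ and $\chi(\eta)=U(\eta-1)$ for $\eta\ge1$. A *solution* is a continuous $L^2$-valued function with $\|u(t)\|_1<\rho_f$ and
$$u(\eta-t,t)=\chi(\eta)+\int_{(\eta-1)^+}^{t}F[u(s)](\eta-s)\,ds . \tag{6}$$
Its output $y(\eta)$ is the right side at $t=\eta$. Solutions are unique by Gronwall's inequality.

**Definition 1.** A reference $r$ is *$R$-feasible* for $F$ if it is the output of some solution on $[0,\infty)$ with $u_0=0$ and $\sup_t\|u(t)\|_1\le R$. For a compact set $\mathcal K\subset L^2(0,1)$, it is *of type $\mathcal K$* if $r^t\in\mathcal K$ for all $t\ge0$.

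The feasible references are thus all the outputs that a designer who knows $F$ can produce from rest within the state bound. They vanish on $[0,1]$, so we assume $0\in\mathcal K$. Signals with given bounds on amplitude and slope share a type. If the series is finite, of known order, then (3) holds for every $\rho_f$ with a suitable $D_f$, and $R$ may be arbitrarily large.

## III. Adaptive Controller

The controller has one parameter $\lambda>0$. It is driven by a command $v\in L^2_{\rm loc}$ with $v=0$ on $[0,2]$. It applies $U=0$ on $[0,1)$ and is updated at the times $k=1,2,\dots$. At time $k$ it uses $m$ and $U$ on $[0,k]$, and $v$ on $[0,k+2]$.

### A. Charts

The curve $t\mapsto v^t$ is continuous in $L^2(0,1)$. Start with the center $c_0=0$. Whenever the distance from $v^t$ to the existing centers reaches $\delta$, make $v^t$ a new center. The centers are $\delta$-separated, and each new one is at distance $\delta$ from an earlier one.

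For a center $c$, let $\mathcal H(c)$ be the space of real functions on the ball $\|z-c\|<4\delta$ of the form
$$h(z)=\sum_{n\ge0}\Big\langle h_n,\Big(\frac{z-c}{4\delta}\Big)^{\otimes n}\Big\rangle,\qquad \|h\|_{\mathcal H(c)}^2=\sum_{n\ge0}\|h_n\|^2_{L^2([0,1]^n)}<\infty, \tag{7}$$
with symmetric kernels $h_n$. This is the Drury–Arveson space [14].

Now take the centers created by the windows $v^t$, $t\le k+1$. Let $\mathcal H_k$ consist of the functions on the union of their balls that vanish at $0$ and belong to each $\mathcal H(c_j)$. With $\|h\|_k^2=\sum_j\|h\|^2_{\mathcal H(c_j)}$, it is a Hilbert space. Restriction from $\mathcal H_{k+1}$ to $\mathcal H_k$ does not increase the norm.

For $\|\zeta\|,\|\zeta'\|\le\frac12$ we have $\|\zeta^{\otimes n}-\zeta'^{\otimes n}\|\le n2^{1-n}\|\zeta-\zeta'\|$, and $\sum n^24^{1-n}<4$. Hence, if $z,z'$ are within $2\delta$ of the same center,
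$$|h(z)|\le2\|h\|_k,\qquad |h(z)-h(z')|\le\delta^{-1}\|h\|_k\|z-z'\|. \tag{8}$$

Let $\pi_t$ be the metric projection onto the closed ball of radius $\delta$ about $v^t$. It is nonexpansive. For $t\le k+1$, its range lies within $2\delta$ of a center of $\mathcal H_k$.

### B. Identifier

The estimate $\hat G_k$ is the unique minimizer over $\mathcal H_k$ of
$$J_k(h)=\lambda\|h\|_k^2+\int_0^{k-1}\big(U(t)-m(t+1)-h(\pi_tm^t)\big)^2dt. \tag{9}$$

### C. Predictor and control law

At time $k$, define $\hat y$ on $[k-1,k+2]$. Set $\hat y=m$ on $[k-1,k]$ and $\hat y=v$ on $[k+1,k+2]$. On the middle interval solve
$$\hat y(t+1)=U(t)-\hat G_k(\pi_t\hat y^t),\qquad t\in[k-1,k]. \tag{10}$$
By (8), this Volterra equation is globally Lipschitz, so it has a unique $L^2$ solution. The input is
$$U(t)=v(t+1)+\hat G_k(\pi_t\hat y^t),\qquad t\in[k,k+1). \tag{11}$$

## IV. Main Results

Let $(\check u,\check U)$ be the solution from rest with output $v$ and $\|\check u(t)\|_1\le R'$. For the commands below, it exists and is unique by Lemmas 1 and 2. The error of interest is
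$$\Pi(t_0)^2=\sup_{t\ge t_0}\|u(t)-\check u(t)\|^2+\int_{t_0}^\infty\Big(\|u-\check u\|^2+|U-\check U|^2+|y-v|^2\Big)dt. \tag{12}$$
The condition on the initial state and the noise is
$$\|u_0\|^2\le\lambda,\qquad \int_0^\infty d^2\,dt\le\lambda. \tag{13}$$

**Theorem 1 (Tracking of feasible references).** Fix $R\in(0,\rho_f)$, a compact set $\mathcal K$, and $\varepsilon>0$. There exist $\lambda,T_0>0$ and a signal $p$ with $|p|\le\varepsilon$, depending only on $(D_f,\rho_f,R,\mathcal K,\varepsilon)$, with the following property.

Let $F$ satisfy Assumption 1, let $r$ be $R$-feasible for $F$ and of type $\mathcal K$, and let $T\ge T_0$ be an even integer. Apply (9)–(11) with
$$v(t)=p(t)\ \ (t<T),\qquad v(t)=r(t-T)\ \ (t\ge T). \tag{14}$$
Under (13):

- **(a)** The closed-loop solution exists for all time, and $\|u(t)\|_1\le R'$.
- **(b)** $\Pi(0)\le\varepsilon$.
- **(c)** As $t\to\infty$, $\|u(t)-\check u(t)\|\to0$, $y(t)-v(t)\to0$, and $U(t)-\check U(t)\to0$.
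- **(d)** $\|u(t)\|\le\varepsilon$ for $t\le T$.

Scalar limits are understood after modification on a null set. A start-up phase removes the dependence of the admissible initial states on $\mathcal K$ and $\varepsilon$.

**Corollary 1.** There is $\nu_0>0$, depending only on $(D_f,\rho_f,R)$, with the following property. For every $\mathcal K$ and $\varepsilon$ there are $T,\nu>0$ and an output-feedback controller that achieves (a), (c), and $\Pi(T)\le\varepsilon$ for all $F,r$ as in Theorem 1, whenever $\|u_0\|\le\nu_0$ and $\|d\|_{L^2}\le\nu$.

**Theorem 2 (Tracking without probing).** Fix $R,\mathcal K,\varepsilon$ as above. There exist $\lambda,T_1>0$ and a rule that computes a gain $\alpha(t)\in[0,1]$ from the reference alone, with a fixed finite preview, such that the following hold. These objects depend only on $(D_f,\rho_f,R,\mathcal K,\varepsilon)$.

1. For every $r$ of type $\mathcal K$, $\alpha=1$ outside a bounded set of measure at most $T_1$.
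2. Let $F$ satisfy Assumption 1, let $r$ be of type $\mathcal K$, and let $\theta r$ be $R$-feasible for every $\theta\in[0,1]$. Under (13), the controller (9)–(11) with $v=\alpha r$ achieves (a)–(c).

**Theorem 3 (Compactness cannot be dropped).** Let $0<A\le R/2$, $D=\min\{D_f,1\}$, and $\varepsilon=DA/100$. There exist a family of linear plants satisfying Assumption 1, and one reference with $|r|\le A$ that is $R$-feasible for all of them, with the following property. For no $T\ge0$ and $\nu>0$ does a deterministic causal output-feedback controller achieve
$$\int_T^\infty|y(t)-r(t-T)|^2dt\le\varepsilon^2$$
from $u_0=0$, for all these plants and all $\|d\|_{L^2}\le\nu$. This holds even if the controller knows all of $r$ in advance.

Finally, consider the wave equation
$$\phi_{tt}=\phi_{xx}+f(x,\phi),\quad 0<x<\tfrac12,\qquad \phi(0,t)=0,\qquad(\phi_x+\phi_t)(\tfrac12,t)=U(t). \tag{15}$$
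Define its state and output by $u(\frac12\pm x,t)=(\phi_x\pm\phi_t)(x,t)$ and $y(t)=\phi_x(0,t-\frac12)$. Solutions from rest are extended by zero to negative times. The controller sets $m=0$ on $[0,\frac12]$.

**Theorem 4 (Wave equation).** Let $f$ be Borel in $x$, holomorphic in $|\phi|<\rho_f$, and real for real $\phi$. Suppose that $f(x,0)=0$ and $|f_\phi|\le\Lambda$, with $\rho_f,\Lambda$ known, and define $R',\Gamma,\delta$ by (4) with this $\Lambda$. Then Theorems 1 and 2 hold for (15), with $D_f$ replaced by $\Lambda$, with $\|u\|_1$ replaced throughout by $\max_x|\phi|$, and with (13) replaced by $(1+\Gamma)^2\|u_0\|^2+\int d^2\le\lambda$.

## V. The Plant as an Autoregression

On the triangle $\Delta=\{(x,s):x,s\ge0,\ x+s\le1\}$, consider, for complex $z\in L^1(0,1)$, the problem
$$q(x,s)=z(x+s)+b(x,s),\qquad b(x,s)=-\int_0^xF[q(\cdot,s+\sigma)](x-\sigma)\,d\sigma. \tag{16}$$
Since $F$ is causal in $x$, only values of $q$ on $\Delta$ are involved. For $\varrho\in\{R,R'\}$, let $\mathcal W_\varrho$ be the set of $z$ for which (16) has a bounded Borel solution $b$ with $\|q(\cdot,s)\|_{L^1(0,1-s)}\le\varrho$ for all $s$.

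**Lemma 1 (Sideways problem).**

(i) For $z,z'\in\mathcal W_{R'}$, the solution $b[z]$ is unique, and
$$|b[z]|\le\Lambda R',\qquad |b[z]-b[z']|\le\Gamma\|z-z'\|_1. \tag{17}$$

(ii) If $z^\circ\in\mathcal W_R$, then the complex ball $\|z-z^\circ\|_1<25\delta$ lies in $\mathcal W_{R'}$, and $G(z):=b[z](1,0)$ is holomorphic on it.

Moreover, $G(0)=0$, and $b[z]$ is real for real $z$.

*Proof.* Write (16) as $b=\mathcal T_zb$. For two functions $b,b'$, let $\mu(\eta)=\sup_{x+s\le\eta}|b-b'|$. If the corresponding $q,q'$ obey the bound $R'$, then (5) gives
$$|\mathcal T_zb-\mathcal T_{z'}b'|(x,s)\le\Lambda\Big(\|z-z'\|_1+\int_0^{x+s}\mu(\eta)\,d\eta\Big). \tag{18}$$
Gronwall's inequality gives uniqueness and the second bound in (17). The first bound follows from (5) and $F[0]=0$. Reality follows from uniqueness and conjugation.

For (ii), put $\vartheta=\|z-z^\circ\|_1$, $b_0=b[z^\circ]$, and $b_{j+1}=\mathcal T_zb_j$. Induction with (18) gives
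$$|b_{j+1}-b_j|(x,s)\le\Lambda\vartheta\frac{(\Lambda(x+s))^j}{j!},\qquad \|q_j(\cdot,s)\|_{L^1(0,1-s)}\le R+\vartheta \mathrm e^\Lambda<R'.$$
So the iterates converge to a solution, uniformly on the ball. Under the bound $R'$, the map $(z,b)\mapsto\mathcal T_zb$ is a uniformly convergent series of continuous polynomials. Hence each $b_j$ is holomorphic in $z$, and so is the limit. ∎

**Lemma 2 (Parametrization by the output).** Consider the relations
$$u(t)=y^t+b[y^t](\cdot,0),\qquad U(t)=y(t+1)+G(y^t). \tag{19}$$

(i) A solution from rest on $[0,\infty)$ with $\|u(t)\|_1\le\varrho$ has $y^t\in\mathcal W_\varrho$ for all $t$, and satisfies (19).

(ii) If a real $y\in L^2_{\rm loc}$ has all its windows in $\mathcal W_{R'}$, then (19) defines a solution with output $y$ and $\|u(t)\|_1\le R'$.

(iii) If $\mathrm e^\Lambda\|u_0\|\le R$, there is a real $z_0\in\mathcal W_R$ with $u_0=z_0+b[z_0](\cdot,0)$ and $\|z_0\|\le(1+\Gamma)\|u_0\|$.

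*Proof.* Subtracting from (6) its value at $t=\eta$ gives
$$u(x,t)=y(x+t)-\int_0^xF[u(t+\sigma)](x-\sigma)\,d\sigma, \tag{20}$$
with $U(t)$ on the left when $x=1$. Conversely, (20) implies (6). On the triangle over $[t,t+1]$, equation (20) is (16) with $z=y^t$. This proves (i).

For (ii), both $b[y^t](x,s+\sigma)$ and $b[y^{t+s}](x,\sigma)$ solve the same problem on $x+\sigma\le1-s$. They agree by (18), so the triangles fit together and give (20). Continuity in time follows from (17).

For (iii), solve on $\Delta$ the forward equation
$$q(x,s)=u_0(x+s)+\int_0^sF[q(\cdot,\sigma)](x+s-\sigma)\,d\sigma.$$
Its integral term also obeys (18). The iteration of Lemma 1, started from zero, gives a solution with $|q(x,s)-u_0(x+s)|\le\Gamma\|u_0\|_1$ and with $L^1$ norms at most $\mathrm e^\Lambda\|u_0\|_1$. This $q$ solves (16) with $z_0(s)=q(0,s)$. ∎

Lemmas 1 and 2 contain everything that the proofs of Theorems 1 and 2 use about the PDE.

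## VI. Kernel Bounds About a Feasible Window

**Lemma 3.** If a real $c\in L^2(0,1)$ is within $L^1$ distance $\delta$ of a point of $\mathcal W_R$, then $G\in\mathcal H(c)$ and
$$\|G\|^2_{\mathcal H(c)}\le\tfrac43(\Lambda R')^2. \tag{21}$$

*Proof.* We use three standard facts [18], [19].

- A holomorphic function bounded by $M$ on a ball of radius $\varrho$ in a complex Banach space is the sum of its Taylor series. Its $n$-homogeneous term has norm at most $M\varrho^{-n}$.
- The associated symmetric $n$-linear form has norm at most $n^n/n!\le\mathrm e^n$ times that of the polynomial.
- A bounded $n$-linear form on $L^1(0,1)$ is integration against a kernel in $L^\infty([0,1]^n)$ of the same norm.

By Lemma 1, $G$ is holomorphic and bounded by $\Lambda R'$ on $\|z-c\|_1<24\delta$. Therefore $G(z)=\sum_n\langle g_n,(z-c)^{\otimes n}\rangle$, with real symmetric kernels satisfying $|g_n|\le\Lambda R'(\mathrm e/(24\delta))^n$. The coefficients in (7) are $h_n=(4\delta)^ng_n$, and their $L^2$ norms are at most $\Lambda R'2^{-n}$. ∎

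## VII. Closed-Loop Energy Estimate

We impose three conditions on a command that vanishes on $[0,2]$.

- **(C1)** Every $v^t$ is within $L^1$ distance $\delta$ of a point of $\mathcal W_R$.
- **(C2)** The command creates at most $N$ centers, including $c_0$.
- **(C3)** For every $k\ge1$ and $h\in\mathcal H_k$,
$$\int_{k-1}^{k+1}h(v^t)^2dt\le\lambda\|h\|_k^2+2\int_0^{k-1}h(v^t)^2dt. \tag{22}$$

Only (C1) involves the plant.

**Proposition 1.** There are $C_N,\lambda_N>0$, depending only on $(D_f,\rho_f,R,N)$, with the following property. If $\lambda\le\lambda_N$, and (13) and (C1)–(C3) hold, then (a) holds and $\Pi(0)^2\le C_N\lambda$. If the windows of $v$ form a precompact subset of $L^2(0,1)$, then (c) holds as well.

*Proof.* Constants denoted by $C$ depend only on $(D_f,\rho_f,R,N)$.

**Step 1: an auxiliary loop.** Require $\lambda_N\le R^2\mathrm e^{-2\Lambda}$, and take $z_0$ from Lemma 2(iii). Connect the controller, with $m=y+d$, to the equation
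$$y^0=z_0,\qquad y(t+1)=U(t)-G(\pi_ty^t). \tag{23}$$
This equation is globally Lipschitz, so the loop has a solution for all time. Step 5 will show that it is the true loop.

Put $w=m-v$. For $t\le1$ we have $U(t)=0$ and $v^t=0$, so $|y(t+1)|\le\Gamma\|y^t\|$. Gronwall's inequality and (13) give $\int_0^2w^2\le C\lambda$.

**Step 2: the least-squares cost is bounded.** By Lemma 3, $G\in\mathcal H_k$. Its residual in (9) is
$$-d(t+1)+G(\pi_ty^t)-G(\pi_tm^t),$$
whose $L^2$ norm is at most $(1+\Gamma)\sqrt\lambda$. Set $B^2=\frac43N(\Lambda R')^2+(1+\Gamma)^2$ and $j_k=J_k(\hat G_k)$. Then $j_k\le J_k(G)\le\lambda B^2$, and so $\|\hat G_k\|_k\le B$. The sequence $j_k$ is nonnegative and nondecreasing. Hence
$$\beta_k:=\frac{j_{k+2}-j_k}{\lambda}\ge0,\qquad\sum_{k\ge1}\beta_k\le2B^2. \tag{24}$$

Fix $k$. Restrict $\hat G_{k+2}$ to the domain of $\mathcal H_k$, and define
$$g=\hat G_{k+2}-\hat G_k,\qquad a(t)=g(\pi_tm^t),\qquad e_k(t)=U(t)-m(t+1)-\hat G_k(\pi_tm^t).$$
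We have $j_{k+2}\ge J_k(\hat G_k+g)+\int_{k-1}^{k+1}(e_k-a)^2$. Expanding the quadratic functional $J_k$ about its minimizer gives
$$\lambda\|g\|_k^2+\int_0^{k-1}a^2+\int_{k-1}^{k+1}(e_k-a)^2\le\lambda\beta_k. \tag{25}$$

**Step 3: the error on data not yet seen.** Let $I(\tau)=\delta^{-2}\int_0^\tau\|w^t\|^2dt$. By (25), $\|g\|_k^2\le\beta_k$. Thus (8) gives
$$|a(t)-g(v^t)|^2\le\beta_k\delta^{-2}\|w^t\|^2,\qquad t\le k+1.$$
Let $\tau\in[k-1,k+1]$. Use this bound, then (22), then this bound again, and finally (25):
$$\begin{aligned}\int_{k-1}^\tau a^2&\le2\int_{k-1}^{k+1}g(v^t)^2dt+2\beta_k\big(I(\tau)-I(k-1)\big)\\&\le2\lambda\|g\|_k^2+8\int_0^{k-1}a^2+8\beta_kI(\tau)\\&\le8\beta_k\big(\lambda+I(\tau)\big).\end{aligned}$$
Since $e_k^2\le2(e_k-a)^2+2a^2$, it follows that
$$\int_{k-1}^\tau e_k^2\le18\beta_k\big(\lambda+I(\tau)\big). \tag{26}$$

**Step 4: the tracking error.** Let $\tilde y=m-\hat y$, with the predictor formed at time $k$. It vanishes on $[k-1,k]$ and equals $w$ on $[k+1,k+2]$. For $t\in[k-1,k+1]$, equations (10) and (11) read $U(t)=\hat y(t+1)+\hat G_k(\pi_t\hat y^t)$. Comparing with the definition of $e_k$ gives
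$$|\tilde y(t+1)|\le|e_k(t)|+B\delta^{-1}\|\tilde y^t\|.$$
Since $\|\tilde y^t\|^2\le\int_k^{t+1}\tilde y^2$, Gronwall's inequality yields
$$\int_k^{\tau+1}\tilde y^2\le2\mathrm e^{4B^2/\delta^2}\int_{k-1}^\tau e_k^2. \tag{27}$$

For $\tau\in[k,k+1]$, define
$$S_k=\lambda+\delta^{-2}\int_0^{k+1}w^2,\qquad X(\tau)=\delta^{-2}\int_{k+1}^{\tau+1}w^2.$$
Fubini's theorem gives $\lambda+I(\tau)\le S_k+\int_k^\tau X$. With $\Theta=36\delta^{-2}\mathrm e^{4B^2/\delta^2}$, inequalities (26) and (27) imply
$$X(\tau)\le\Theta\beta_k\Big(S_k+\int_k^\tau X\Big).$$
Therefore
$$S_{k+1}=S_k+X(k+1)\le\big(1+\Theta\beta_k\mathrm e^{\Theta\beta_k}\big)S_k\le\mathrm e^{2\Theta\beta_k}S_k.$$
By (24) and Step 1,
$$\sup_kS_k\le\mathrm e^{4\Theta B^2}S_1\le C\lambda. \tag{28}$$

**Step 5: return to the PDE.** By (28) and (13), $\int_0^\infty|y-v|^2\le C\lambda$. Choose $\lambda_N$ so that this is at most $\delta^2$. Then $\pi_ty^t=y^t$ for all $t$, and $y^t\in\mathcal W_{R'}$ by (C1) and Lemma 1.

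By Lemma 2(ii) and (iii), $y$ is the output of (1) with initial state $u_0$ and input $U$. Uniqueness on successive unit intervals identifies the auxiliary loop with the true one. This proves (a). By (17) and (19),
$$\|u(t)-\check u(t)\|\le(1+\Gamma)\|y^t-v^t\|,\qquad|U-\check U|(t)\le|y-v|(t+1)+\Gamma\|y^t-v^t\|. \tag{29}$$
These bounds give $\Pi(0)^2\le C_N\lambda$. They also give $\|u(t)-\check u(t)\|\to0$, because $y-v\in L^2(0,\infty)$.

**Step 6: pointwise convergence.** On $[k,k+1)$,
$$(y-v)(t+1)=\hat G_k(\pi_t\hat y^t)-G(y^t).$$
Since $\beta_k\to0$, estimates (26)–(28) show that $\|\hat y^t-v^t\|\to0$ uniformly on these intervals. The right side therefore equals $(\hat G_k-G)(v^t)+o(1)$, uniformly.

If the windows of $v$ are precompact, so are its pieces of length two. Translation is uniformly continuous on compact subsets of $L^2$, so $t\mapsto v^t$ is uniformly continuous. By (8), the functions $s\mapsto(\hat G_k-G)(v^{k+s})$ are equicontinuous on $[0,1]$. They tend to zero in $L^2$, hence uniformly. Together with (29), this proves (c). ∎

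## VIII. Proof of Theorem 1 and Corollary 1

Let $N$ be the largest size of a $\delta$-separated subset of $\mathcal K$. Choose
$$\lambda=\min\Big\{\lambda_N,\frac{\varepsilon^2}{4C_N}\Big\},\qquad a_0=\min\Big\{\frac\delta2,\ \delta\sqrt{\lambda/2},\ \frac{\varepsilon}{2(1+\Gamma)}\Big\}.$$
Let $\mathcal P$ be the set of $a_0$-Lipschitz functions on $[0,1]$ that vanish at both ends. Take a sequence $\varphi_i\in\mathcal P$ whose every tail is dense in $\mathcal P$. Define $p(t)=\varphi_i(t-2i)$ on $[2i,2i+1]$, $i\ge1$, and $p=0$ elsewhere. Then $p$ is Lipschitz and $|p|\le a_0$.

A *chain* is a list $c_0=0,c_1,\dots$ of at most $N$ points of $\mathcal K$, in which each point after the first is within $\delta$ of an earlier one. A chain defines a Hilbert space as in Section III-A.

**Lemma 4 (Uniform continuation from small signals).** There is $T_*$ such that, for every chain, every $h$ in its space, and every $z\in\mathcal K$ within $\delta$ of one of its centers,
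$$h(z)^2\le\frac\lambda2\|h\|^2+\int_0^{T_*}h(p^s)^2ds. \tag{30}$$
Here $\|h\|$ is the norm of that space.

*Proof.* Suppose not. Then for each integer $i$ there are a chain $(c_j^i)$, a function $h^i$ of norm one, and a point $z_i$ such that
$$4\ge h^i(z_i)^2>\frac\lambda2+\int_0^ih^i(p^s)^2ds.$$
Pass to a subsequence along which the length of the chain, the index of each center's predecessor, and the index of the center near $z_i$ are constant. We may also assume that $c_j^i\to c_j$, that $z_i$ converges, and that the coefficients (7) of $h^i$ at $c_j^i$ converge weakly. Their limits define functions $H_j\in\mathcal H(c_j)$.

The map $\zeta\mapsto(\zeta^{\otimes n})_{n\ge0}$ is norm continuous on the open unit ball. Hence $h^i(z_i')\to H_j(z')$ whenever $z_i'\to z'$ and $\|z'-c_j\|<4\delta$. In particular, the $H_j$ agree where their balls overlap.

By Fatou's lemma, $\int_0^\infty H_0(p^s)^2ds\le4$. The function $s\mapsto H_0(p^s)$ is Lipschitz, so it tends to zero. Since $p^{2i}=\varphi_i$, the function $H_0$ vanishes on $\mathcal P$.

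Let $\varphi$ be any Lipschitz function vanishing at both ends. Then $\theta\varphi\in\mathcal P$ for small $|\theta|$. By analyticity in $\theta$, $H_0$ vanishes on the whole diameter of its ball in the direction $\varphi$. These directions are dense in $L^2$, so $H_0\equiv0$.

Each later ball meets an earlier one in a nonempty open set. Analyticity along segments gives $H_j\equiv0$ for all $j$, by induction. Thus $h^i(z_i)\to0$, a contradiction. ∎

*Proof of Theorem 1.* Put $T_0=T_*+2$. The command (14) vanishes on $[0,2]$ and on $[T-1,T+1]$. For $t\le T$ we have $\|v^t\|\le a_0<\delta$. For $t\ge T$ we have $v^t\in\mathcal K\cap\mathcal W_R$, by Lemma 2(i). So (C1) and (C2) hold, the centers form a chain, and the windows are precompact.

To check (C3), let $t\in[k-1,k+1]$ and $h\in\mathcal H_k$.

- If $t\le T$, then $h(0)=0$ and (8) give $h(v^t)^2\le\frac\lambda2\|h\|_k^2$.
- If $t>T$, then $k\ge T$, and $v^s=p^s$ for $s\le T-1$. Lemma 4 gives $h(v^t)^2\le\frac\lambda2\|h\|_k^2+\int_0^{k-1}h(v^s)^2ds$.

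Integration in $t$ gives (22). Proposition 1 now yields (a)–(c), with $\Pi(0)\le\varepsilon/2$. For $t\le T$, $\|\check u(t)\|\le(1+\Gamma)a_0\le\varepsilon/2$, which gives (d). ∎

*Proof of Corollary 1.* First run the controller with $v\equiv0$ and parameter $\lambda_1$. Conditions (C1)–(C3) hold with $N=1$. Set $\nu_0=\sqrt{\lambda_1}$. If $\|u_0\|$ and $\|d\|_{L^2}$ are at most $\nu_0$, Proposition 1 bounds $\int_0^\infty(m^2+U^2)$ uniformly over the class. By (17), (19), and Gronwall's inequality,
$$\|u(k)\|\le C_*\big(\|y^{k-1}\|+\|U^{k-1}\|\big),$$
where $C_*\ge1$ depends only on $\Gamma$.

Let $\nu=\min\{\nu_0,\sqrt\lambda/(2C_*)\}$, with $\lambda$ from Theorem 1. Stop at the first even $k\ge2$ for which $\|m^{k-1}\|+\|U^{k-1}\|\le\nu$. The energy bound shows that this happens by a time $k_0$ independent of the plant. At the stopping time, $\|u(k)\|\le\sqrt\lambda$. Fix an even $T\ge k_0+T_0$, and restart with the controller of Theorem 1 and probing length $T-k$. ∎

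## IX. Proof of Theorem 2

**Step 1: the rule.** Let $N$ be the largest size of a $\delta/2$-separated subset of the compact set $\mathcal K'=\{\theta z:\theta\in[0,1],\ z\in\mathcal K\}$. Put
$$\lambda=\min\{\lambda_N,\varepsilon^2/C_N\},\qquad\gamma=\tfrac\delta2\min\{1,\sqrt\lambda\},\qquad H=\max_{z\in\mathcal K}\|z\|.$$
Choose an integer $\ell\ge\max\{2,10H/\gamma\}$. Partition $\mathcal K^3\subset L^2(0,3)$ into finitely many classes, say $K$, of diameter at most $\gamma/2$. Let $\kappa_k$ be the class of the piece of $r$ on $[k-1,k+2]$.

We define integer levels $l_k$, starting from $l_0=l_1=l_2=0$. Let $\bar l_k(\kappa)$ be the largest $l_j$ with $1\le j\le k-2$ and $\kappa_j=\kappa$, or zero if there is none. For $k\ge3$ set
$$l_k=\min\Big\{\ell,\ \ l_{k-1}+1,\ \ \min_{0\le i\le\ell}\big[\bar l_k(\kappa_{k+i})+1+i\big]\Big\}. \tag{31}$$
Let $\alpha$ interpolate the values $\alpha(k)=l_k/\ell$ linearly. The controller then needs $r$ at most $\ell+4$ time units ahead. Since $\bar l_k$ is nondecreasing in $k$, shifting the index $i$ in (31) shows that $l_{k+1}\ge l_k-1$. Thus $\alpha$ is $1/\ell$-Lipschitz.

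**Step 2: the gain reaches one.** Call $k\ge1$ a *record* if $l_k>\bar l_k(\kappa_k)$. Each pair of a class and a positive level produces at most two records, so there are at most $2K\ell$ records.

Suppose that $k\ge3$, $l_k<\ell$, and $[k-1,k+\ell]$ contains no record. Then this interval contains an index of strictly lower level. This is clear if $l_k=l_{k-1}+1$. Otherwise $l_k=\bar l_k(\kappa_{k+i})+1+i$ for some $i$, and the absence of records gives
$$l_{k+i}\le\bar l_{k+i}(\kappa_{k+i})=\bar l_k(\kappa_{k+i})<l_k.$$
Such a descent has fewer than $\ell$ steps. Hence every $k$ with $l_k<\ell$ is within $\ell^2$ of a record or of $\{0,1,2\}$. There are at most $(2K\ell+3)(2\ell^2+1)$ such indices. This proves the first assertion.

**Step 3: conditions (C1)–(C3).** We have $\|v^t-\alpha(t)r^t\|\le H/\ell\le\delta/4$, and $\alpha(t)r^t\in\mathcal K'\cap\mathcal W_R$. This gives (C1) and (C2). The windows of $v$ are precompact, since those of $\alpha$ are precompact in $C[0,1]$.

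Let $t\in[k-1,k+1]$. If $l_k\le1$, then $\|v^t\|\le3H/\ell\le\gamma$, and (22) follows from (8) and $h(0)=0$.

Suppose that $l_k\ge2$. By (31), $l_j\le\bar l_j(\kappa_j)+1$ for every $j\ge1$, so no level is skipped within a class. Hence there is $j$ with $1\le j\le k-2$, $\kappa_j=\kappa_k$, and $l_j=l_k-1$. On $[k-1,k+2]$ we have $|\alpha-l_k/\ell|\le2/\ell$, and likewise for $j$. Therefore
$$\|v^t-v^{t-k+j}\|\le5H/\ell+\gamma/2\le\gamma.$$
By (8),
$$\int_{k-1}^{k+1}h(v^t)^2dt\le4\gamma^2\delta^{-2}\|h\|_k^2+2\int_{j-1}^{j+1}h(v^t)^2dt.$$
This implies (22), because $4\gamma^2\delta^{-2}\le\lambda$ and $j+1\le k-1$. Proposition 1 completes the proof. ∎

## X. Proof of Theorem 3

The family consists of $F=0$ and the plants
$$F_\omega[u](x)=D\,\mathbf 1_{\{x>1/2\}}\int_0^{1/2}\cos(\omega(x-\xi))\,u(\xi)\,d\xi.$$
In (16), $q(x,s)=z(x+s)$ for $x\le\frac12$, and hence $|b|\le\frac14\sup|z|$. So every reference with $|r|\le A$ that vanishes on $[0,1]$ is $R$-feasible.

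Extend all signals by zero to negative times. For these linear plants, (20) holds for every input. From rest it gives $y(t)+(\mathcal G_\omega y)(t)=U(t-1)$, where
$$(\mathcal G_\omega y)(t)=-D\int_0^1\min\{\zeta,1-\zeta\}\cos(\omega\zeta)\,y(t-\zeta)\,d\zeta. \tag{32}$$
This causal convolution has norm at most $\frac14$ on $L^2$. By the Riemann–Lebesgue lemma and dominated convergence, it tends strongly to zero on $L^2(0,\infty)$ as $\omega\to\infty$.

Let $r=\sum_{j\ge1}r_j$, where $r_j(t)=A\cos(\omega_jt)\mathbf 1_{[3j,3j+1]}(t)$. Write $\mathcal G_j=\mathcal G_{\omega_j}$, and choose $\omega_j\ge j$ successively so that
$$\|\mathcal G_j(r_1+\dots+r_{j-1})\|_{L^2}\le1/j.$$

Suppose that a controller achieves the stated bound, and put $\bar r=r(\cdot-T)$. Run it on $F=0$ without noise, and call the output $y_\circ$. Then $y_\circ-\bar r\in L^2(0,\infty)$. Let $y_j$ be the output of $F_{\omega_j}$ under the same input, so that $y_j+\mathcal G_jy_j=y_\circ$. With $\tau=T+3j$,
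$$\|y_j-y_\circ\|_{L^2(0,\tau)}\le\tfrac43\|\mathcal G_jy_\circ\|_{L^2(0,\tau)}\le\tfrac43\Big(\frac1j+\|\mathcal G_j(y_\circ-\bar r)\|_{L^2}\Big)\to0.$$

For large $j$, the noise $d=(y_\circ-y_j)\mathbf 1_{[0,\tau]}$ is therefore admissible. On $F_{\omega_j}$ with this noise, the controller sees the same measurements up to time $\tau$ and applies the same input. Its output thus equals $y_j$ on $[0,\tau+1]$. Both runs meet the tracking bound, so
$$\|\mathcal G_j\bar r\|_{L^2(\tau,\tau+1)}=\|y_\circ-y_j-\mathcal G_j(y_j-\bar r)\|_{L^2(\tau,\tau+1)}\le\tfrac94\varepsilon.$$

On the other hand, for $s\in[0,1]$, (32) gives
$$(\mathcal G_j\bar r)(\tau+s)=-\frac{DA}2\cos(\omega_j(3j+s))\int_0^s\min\{\zeta,1-\zeta\}\,d\zeta+O(1/\omega_j).$$
The integral is at least $\frac18$ for $s\ge\frac12$. The norm above therefore has lower limit at least $DA/32>\frac94\varepsilon$, a contradiction. ∎

## XI. Proof of Theorem 4

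It suffices to establish Lemmas 1 and 2 for (15). On the triangle $x\ge0$, $|s|\le\frac12-x$, replace (16) by the sideways d'Alembert formula
$$\phi(x,s)=\frac12\int_{s-x}^{s+x}z(\sigma+\tfrac12)\,d\sigma-\frac12\int_0^x\!\int_{s-x+\xi}^{s+x-\xi}f(\xi,\phi(\xi,\sigma))\,d\sigma\,d\xi. \tag{33}$$
Let $\mathcal W_\varrho$ consist of the $z$ for which (33) has a continuous solution with $|\phi|\le\varrho$. Differentiation gives
$$(\phi_x\pm\phi_s)(x,s)=z(\tfrac12+s\pm x)-\int_0^xf\big(\xi,\phi(\xi,s\pm(x-\xi))\big)\,d\xi. \tag{34}$$
Define $b[z](\frac12\pm x,0)$ as the last term of (34), including its sign, at $s=0$. Put $G(z)=b[z](1,0)$.

For two pairs $(z,\phi)$ and $(z',\phi')$, the right sides of (33) differ by at most
$$\|z-z'\|_1+\Lambda\int_0^x\sup_\sigma|\phi-\phi'|(\xi,\sigma)\,d\xi.$$
Solutions therefore satisfy $|\phi-\phi'|\le\mathrm e^\Lambda\|z-z'\|_1$, which gives (17). The Picard iterates started at the solution for $z^\circ$ have increments at most $\|z-z^\circ\|_1(\Lambda x)^j/j!$. For $\|z-z^\circ\|_1<25\delta$, they stay below $R'$, are holomorphic in $z$, and converge uniformly. This is Lemma 1.

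Equations (34) are the characteristic equations of (15), integrated from $x=0$. At $s=0$ they are exactly (19). Solutions of (33) on overlapping triangles agree by uniqueness. This gives parts (i) and (ii) of Lemma 2.

For part (iii), solve the initial-value problem forward and backward in time on the same triangle, using odd reflection at $x=0$. Picard iteration gives $|\phi|\le\mathrm e^\Lambda\|u_0\|_1$. By (34), the trace $z_0(\frac12+s)=\phi_x(0,s)$ satisfies $|z_0-u_0|\le\Gamma\|u_0\|_1$.

The part of $y^0=z_0$ on $[0,\frac12]$ is not measured. Replacing it by zero is a noise of energy at most $(1+\Gamma)^2\|u_0\|^2$, so (13) holds. Sections VI–IX now apply without change. ∎

## XII. Illustration

For focusing nonlinearities, feasibility can be verified without knowing the plant. Let $V(\psi)=\int_0^\psi f$.

**Corollary 2.** Consider either (1) with $F[u](x)=f(\int_0^xu)$ satisfying Assumption 1, or (15) with $f=f(\phi)$ as in Theorem 4. Suppose that $V\ge0$ on $(-\rho_f,\rho_f)$. Then every reference with $r=0$ on $[0,1]$ and $\sup_t\|r^t\|\le R$ is $R$-feasible. In particular, all such references of type $\mathcal K$ are covered by both the probing design and the design without probing.

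*Proof.* Let $z\in L^2$ be real and lie in one of the balls of Lemma 1(ii). We show that $\|z\|\le R$ implies $z\in\mathcal W_R$.

In the first case, multiply the equation along characteristics by $2q$ and integrate over the part of $\Delta$ above time $s$. This gives
$$\int_s^1z^2-\int_0^{1-s}q(x,s)^2dx=2\int_s^1V\Big(\int_0^{1-\sigma}q(x,\sigma)\,dx\Big)d\sigma\ge0.$$
Hence $\|q(\cdot,s)\|_{L^1(0,1-s)}\le\|z\|$.

In the second case, for smooth $z$,
$$\partial_x\big(\tfrac12\phi_x^2+\tfrac12\phi_s^2+V(\phi)\big)=\partial_s(\phi_x\phi_s).$$
Integrate over the characteristic triangle with apex $(x,s)$ and base on $x=0$. Since $V\ge0$,
$$\int_0^x(\phi_x+\phi_s)^2(\xi,s-x+\xi)\,d\xi\le\|z\|^2.$$
Hence $|\phi(x,s)|\le\|z\|$. This bound extends to nonsmooth $z$ by continuous dependence.

Now let $z$ be any real window with $\|z\|\le R$. Move along the segment from $0$ to $z$ in steps shorter than $25\delta$. Lemma 1(ii) and the bounds just proved keep each point in $\mathcal W_R$. Lemma 2(ii) completes the proof. ∎

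For example, take $F[u]=\theta(\int_0^xu)^3$ with unknown $\theta\in[0,1]$. Assumption 1 holds with $D_f=\rho_f^2$ for every $\rho_f$. So, for any prescribed bounds on amplitude and slope, one controller tracks all references that obey these bounds and vanish on $[0,1]$.

Some restriction on the initial state is nevertheless unavoidable. Let $\theta=1$ and $u_0\equiv24$. In the triangle $x+t\le1$, the solution is positive and independent of the input. For $t,\zeta\in[0,\frac14]$, the quantity $Y(t,\zeta)=\int_{1/2-t}^{3/4+\zeta-t}u(x,t)\,dx$ satisfies
$$Y(t,\zeta)\ge6+\int_0^t\!\int_0^\zeta Y^3.$$
The function $6/(1-18t\zeta)$ satisfies the reverse inequality. By comparison, the solution escapes by $t=2/9$ under every controller.

## XIII. Conclusions

For the Volterra class of [1], ignorance of the kernels does not reduce the set of trackable references, within a prescribed compact family and state bound. Starting near rest and measuring only the outlet, one controller reproduces every such motion after a finite probing phase, with arbitrarily small error energy. The proof uses analyticity twice. It gives the square-summable expansions that bound the least-squares cost, and it carries information from small signals to large ones.

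The limitations are quantitative and concern robustness. The constant $C_N$ is doubly exponential in the number of charts, and the probing time comes from a compactness argument. The transport speed is known, and the noise must have small finite energy. We have not treated persistent noise or obtained sharp bounds on the learning time.
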